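# Generic Identification of Sparse Linear Networks from Few Slow Samples: Hubs and System Aliasing

Claude

*Autonomous unpublished manuscript*

*Abstract*— How many equidistant snapshots of one trajectory of $\dot x=Ax$ are needed to find a sparse $A$ when the graph is unknown and the sampling period is arbitrary? We consider exact full-state measurements, an initial state without zero entries, and generic weights on the edges and the diagonal. For every connected, non-complete undirected network of degeneracy $\rho$, we prove that $A$ is the unique sparsest matrix consistent with $18\rho+7$ snapshots. This number does not depend on the number of nodes, the size of the hubs or the sampling period, and its order is optimal. The result extends to directed networks whose in-degrees are controlled by their out-degrees. For an arbitrary directed network, a Jacobian rank determines the required number of snapshots to within one, apart from an explicit aliasing obstruction. This rests on a theorem for all analytically parametrized linear models with free initial state: once the rank stops growing, one more output sample generically determines all later samples.

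## I. INTRODUCTION

Time series from gene regulation and other large networks tend to be both slow and short. Slow sampling means that the data are generated by $e^{hA}$, which is usually dense and can have infinitely many real logarithms. A short record means that even $e^{hA}$ cannot be computed by regression. The hope is that sparsity of $A$ compensates for both defects.

Yue, Thunberg and Gonçalves [1] treat the two defects separately. Against *system aliasing* they propose the sparsest logarithm of a fully known $e^{hA}$. For incomplete data they give a linearized parameter count, assuming no aliasing and a generic unstructured base matrix. The combination, a sparse network observed at a few widely spaced times, is posed as the main problem of [2].

The general identifiability results known to us require much more data. Phillips [3] and Blevins [4] start from the whole discrete-time model and use restrictions known in advance. For $n$ states, $n+1$ equidistant snapshots suffice if the eigenvalues are real and distinct and the initial state is cyclic [5], [6]. Complex eigenvalues can be allowed by adding a snapshot off the grid [7]. Sontag [8] shows that $2\ell+1$ generic experiments suffice for $\ell$ parameters, but consecutive points on a fixed grid are not generic experiments. The one-shot theory of [9] concerns equations that are linear in the unknown coefficients, and for dynamical systems it uses the continuous trajectory.

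This note treats the noise-free problem for generic weights, with all diagonal entries free. It has three results.

1. In an analytically parametrized linear model with free initial state, one sample beyond the point where the Jacobian rank stabilizes generically determines all later samples (Theorem 3). Partial measurements are allowed.
2. For a fully measured network, the number of snapshots needed to find the graph *globally*, among all graphs, exceeds by at most one the number needed to find the weights *locally* on the known graph (Theorem 7). The weights are then unique too, unless the graph has an explicit obstruction.
3. For undirected networks, and for directed networks whose in-degrees are controlled by their out-degrees, this number is at most linear in the degeneracy (Theorem 11).

The third result is the main one. Regression of $\dot x$ on $x$ gives one equation per row and time point, so even with exact derivatives it needs $n$ time points for a star. In contrast, 25 slow snapshots generically identify every tree with at least three nodes. The reason is that the neighbors of a hub filter its signal between the sampling instants, so their samples carry information on the row of the hub.

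These are identifiability results. We do not give an efficient algorithm or uniform bounds on the sensitivity to noise.

### A. Analytic maps

"Almost every" (a.e.) and "generic" refer to Lebesgue measure. A nonzero real-analytic function on a connected open set vanishes only on a null set. Hence the derivative of an analytic map has maximal rank almost everywhere. We also need the following form of Sard's theorem, proved in the Appendix. Comparing tangent spaces in this way is familiar from generic global rigidity [10].

**Lemma 1.** *Let $f$ and $f'$ be real-analytic maps from open subsets of Euclidean spaces into $\mathbb R^k$. For a.e. $u$, every $u'$ with $f'(u')=f(u)$ satisfies $\operatorname{im}Df(u)\subseteq\operatorname{im}Df'(u')$.*

### B. Fréchet derivative of a trajectory

The derivative of $x(s)=e^{sA}x$ with respect to $A$ in the direction $E$ is the solution of

$$\dot\xi=A\xi+Ex(s),\qquad \xi(0)=0. \tag{1}$$

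With $L(A,E)=\int_0^h e^{(h-s)A}Ee^{sA}\,ds$, it satisfies $\xi(th+h)=e^{hA}\xi(th)+L(A,E)x(th)$. Therefore

$$\xi(th)=0\ \ (0\le t\le N)\iff L(A,E)\,x(th)=0\ \ (0\le t<N). \tag{2}$$

## II. PROBLEM FORMULATIONS

### A. General notation

**Definition 1.** A *model* is a pair of real-analytic maps $P:\Theta\to\mathbb R^{n\times n}$ and $C:\Theta\to\mathbb R^{p\times n}$, where $\Theta\subseteq\mathbb R^\ell$ is open and connected. Its outputs are $y_t=C(\theta)P(\theta)^tx$, with $x\in\mathbb R^n$ free. We write

$$f_N(\theta,x)=(y_0,\dots,y_N),\qquad r_N=\max_{\theta,x}\operatorname{rank}Df_N(\theta,x).$$

A continuous-time system sampled with period $h>0$ corresponds to $P=e^{hA(\theta)}$.

### B. Sparse network identification

A *network* is a set $G\subseteq\{1,\dots,n\}^2$ containing the diagonal. For $i\ne j$, the position $(i,j)\in G$ is an arc $j\to i$. Degrees count arcs only. The network is *undirected* if $G$ is symmetric, in which case the weights in the two directions are still separate parameters. Let

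$$\mathscr S_G=\{A\in\mathbb R^{n\times n}:\operatorname{supp}A\subseteq G\},\qquad J_i=\{j:(i,j)\in G\}.$$

Given the $N+1$ snapshots $e^{thA}x$, $0\le t\le N$, of an unknown $A\in\mathscr S_G$, consider

$$\underset{B\in\mathbb R^{n\times n}}{\text{minimize}}\ \|B\|_0\quad\text{subject to}\quad e^{thB}x=e^{thA}x,\quad 1\le t\le N. \tag{3}$$

Here $\|B\|_0$ counts nonzero entries. Neither $G$ nor a bound on the norm or spectrum of $B$ is supplied.

**Definition 2** (local index). For the model $P=e^{hA}$, $A\in\mathscr S_G$, $C=I$, let $\nu(G)$ be the least $N$ with $r_N=|G|+n$.

Equivalently, $\nu(G)\le N$ if and only if, at some $(A,x)$, condition (2) forces $E\in\mathscr S_G$ to vanish. Rescaling $A$ shows that $\nu(G)$ does not depend on $h$.

**Lemma 2.** *If $d=\max_i|J_i|$, then $|G|/n\le\nu(G)\le d$.*

*Proof.* The lower bound follows from $r_N\le n(N+1)$. For the upper bound take $A=\operatorname{diag}(\lambda)$ with distinct real $\lambda_j$, and $x$ without zero entries. For $N=d$, row $i$ of (2) reads

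$$\sum_{j\in J_i}\Big(\int_0^he^{(h-s)\lambda_i+s\lambda_j}ds\Big)E_{ij}\,x_j\,e^{th\lambda_j}=0,\qquad 0\le t<d.$$

The integrals are positive, so this Vandermonde system gives $E=0$. $\square$

**Definition 3** (saturated component). A strongly connected component $S$ with $|S|\ge2$ is *saturated* if $(u,v)\in G$ whenever $S$ is reachable from $v$ and $u$ is reachable from $S$. The nodes $u,v$ may lie in $S$.

In an undirected network, the saturated components are the connected components that are complete graphs on at least two nodes.

## III. ONE MORE SAMPLE

### A. General models

**Theorem 3.** *Consider two models with the same number of outputs, possibly of different orders, with ranks $r_N$ and $r'_N$. For a.e. $(\theta,x)$ the following holds for all $N$. If a point $(\theta',x')$ of the second model produces the same $y_0,\dots,y_N$ as $(\theta,x)$, then either the two infinite output sequences coincide, or*

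$$r'_N\ge r_k+N-k\qquad\text{for all }0\le k\le N. \tag{4}$$

*Proof.* Discard, for every $N$, the null set of Lemma 1 for $f_N,f'_N$ and the set where $Df_N$ has rank below $r_N$. For $k\le N$ put $\mathcal T_k=\operatorname{im}Df'_k(\theta',x')$. Deleting the last output block maps $\mathcal T_k$ onto $\mathcal T_{k-1}$. By Lemma 1, $\mathcal T_k$ contains $\operatorname{im}Df_k(\theta,x)$, so $\dim\mathcal T_k\ge r_k$.

Both models are linear in the initial state. Differentiating with respect to it gives, for all vectors $z$ and $z'$,

$$(Cz,CPz,\dots,CP^kz)\in\mathcal T_k,\qquad (C'z',C'P'z',\dots,C'P'^kz')\in\mathcal T_k. \tag{5}$$

Taking $z=P^tx$ and $z'=P'^tx'$ shows that every window of $k+1$ consecutive outputs of either sequence lies in $\mathcal T_k$.

Suppose $\dim\mathcal T_l=\dim\mathcal T_{l-1}$ for some $1\le l\le N$. On $\mathcal T_l$, the last block is then a linear function $\Psi$ of the preceding ones. Both sequences thus obey

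$$y_{t+l}=\Psi(y_t,\dots,y_{t+l-1}),\qquad t\ge0.$$

Their first $l$ terms agree, so they coincide.

Otherwise the dimension increases at every step, and $r'_N\ge\dim\mathcal T_N\ge\dim\mathcal T_k+N-k$. This gives (4). $\square$

No genericity is required of the competing point $(\theta',x')$. Inequality (4) is analogous to Massey's bound on the length of a recurrence that departs late from a given one [11], with the rank in place of the order.

**Corollary 4.** *If $r_N=r_{N-1}$, then for a.e. $(\theta,x)$ the samples $y_0,\dots,y_N$ determine all later samples within the model. In particular, the first $\ell+n+1$ samples always do so for a.e. $(\theta,x)$.*

*Proof.* Compare the model with itself. Inequality (4) fails for $k=N-1$. Unless the output is identically zero, $1\le r_0\le r_1\le\dots\le\ell+n$, so $r_N=r_{N-1}$ for some $N\le\ell+n$. $\square$

### B. Partial information

Let $C=[\,I_p\ \ 0\,]$, so that $n-p$ nodes are hidden. Rescaling the hidden states preserves the output and the support of the matrix. The orbits of this rescaling have dimension $n-p$ when $x$ has no zero entry. Hence, for any order and any support $H$, all ranks are at most $|H|+p$. Equality means local identifiability up to rescaling.

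**Corollary 5.** *Suppose $r_k=|G|+p$ and $N>k$. For a.e. $(A,x)\in\mathscr S_G\times\mathbb R^n$ the following holds. If a matrix $B$, with any number of hidden nodes and $\|B\|_0<\|A\|_0+N-k$, reproduces $y_0,\dots,y_N$ from some initial state, then it reproduces every later sample.*

*Proof.* Apply Theorem 3 to each of the countably many orders and supports of $B$, using $r'_N\le\|B\|_0+p$. $\square$

## IV. SYSTEM ALIASING AND THE SPARSEST SOLUTION

From here on $C=I$. Theorem 3 reduces (3) to the choice of a logarithm, which the next lemma handles. Its proof is in the Appendix.

**Lemma 6.** *Fix $h>0$. For a.e. $A\in\mathscr S_G$, every real $B$ with $e^{hB}=e^{hA}$ satisfies $\operatorname{supp}B\supseteq G$. If in addition $\operatorname{supp}B=G$ and $G$ has no saturated component, then $B=A$.*

**Theorem 7.** *Let $G$ be any network, let $h>0$, and let $x$ have no zero entry. For a.e. $A\in\mathscr S_G$ the following hold.*

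1. *If $N\ge\nu(G)+1$, every feasible $B$ in (3) with $e^{hB}\ne e^{hA}$ satisfies*
$$\|B\|_0\ge\|A\|_0+N-\nu(G).$$
2. *If $N\ge\nu(G)+1$, then $A$ solves (3) and every solution has support $G$. If $G$ has no saturated component, $A$ is the only solution.*
3. *If $N<\nu(G)$, then $A$ lies on a curve of feasible matrices with support $G$.*

*Proof.* We first argue for a.e. pair $(A,x)$. We may assume that $\operatorname{supp}A=G$. We may also assume that the vectors $e^{thA}x$, $0\le t<n$, form a basis, since their determinant is analytic and is nonzero at the point used in Lemma 2.

If $B$ generates the same infinite sequence, then $e^{hB}$ and $e^{hA}$ agree on this basis and are equal. Otherwise apply Theorem 3 with $k=\nu(G)$, the second model consisting of all matrices supported in $\operatorname{supp}B$. There are finitely many such models, and (4) gives

$$\|B\|_0+n\ge |G|+n+N-\nu(G).$$

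This proves 1), and 2) follows from Lemma 6. Part 3) follows from the constant rank theorem.

Finally, all three statements are invariant under $(A,x)\mapsto(DAD^{-1},Dx)$ for invertible diagonal $D$. By Fubini's theorem they hold for a.e. $A$ at some $x$ without zero entries. They therefore hold for a.e. $A$ at every such $x$. $\square$

*Remark* 1. The exception in 2) is necessary. If $S$ is saturated, the diagonal block of $A$ on $S$ has a simple nonreal eigenvalue for an open set of $A$. Its spectral projector $\Pi$ has nonzero rows only at descendants of $S$ and nonzero columns only at ancestors of $S$. Thus $A+(2\pi\mathrm i/h)(\Pi-\bar\Pi)$ is a real alias in $\mathscr S_G$.

By Lemma 2, $d+2$ snapshots generically determine the graph when each row has at most $d$ entries. The extra sample in Theorem 7 cannot be saved.

**Proposition 8.** *Suppose $|J_i|=d$ for all $i$, where $2\le d<n$, so that $\nu(G)=d$. Let $N=d$, let $h>0$, and let $x$ have no zero entry. For a nonempty open set of $A\in\mathscr S_G$, some feasible $B$ has $\|B\|_0\le\|A\|_0$ and $\operatorname{supp}B\ne G$.*

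*Proof.* Choose another network $H$ with $d$ entries per row. By the proof of Lemma 2, the data maps $\mathscr S_G\to\mathbb R^{nd}$ and $\mathscr S_H\to\mathbb R^{nd}$ are local diffeomorphisms at the same diagonal matrix, where they have the same value. Every nearby $A$ with support $G$ therefore shares its data with some $B\in\mathscr S_H$. $\square$

The samples may also come from several experiments, as in [1, Prop. 9].

**Corollary 9.** *Suppose $k$ trajectories are observed for $N_1,\dots,N_k\ge1$ steps, and put $N=\sum_iN_i$. Parts 1) and 2) of Theorem 7 hold for a.e. choice of $A$ and the $k$ initial states.*

*Proof.* List the initial states and then the $N$ later states, one trajectory after another. Let $\mathcal T_l$ be the image of the competitor's derivative for the list truncated after $l$ later states. At $l=\nu(G)$ the true model has generic rank $|G|+kn$. This follows from (2) by choosing initial states that join the trajectories into one.

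If $\dim\mathcal T_l$ increases at every step, Lemma 1 gives the bound in 1). Otherwise some state is, on $\mathcal T_l$, a linear function of the earlier entries of the list. Vary only the initial state of its trajectory, as in (5). This gives a recurrence shared by the true and the competing trajectory, so $e^{hB}=e^{hA}$ as before. Part 2) follows from Lemma 6. $\square$

Under a norm bound, the identification persists under small errors.

**Corollary 10.** *In Theorem 7, let $N\ge\nu(G)+1$ and let $G$ have no saturated component. For a.e. $A$ and every $\kappa\ge\|A\|_F$ there are $c,\varepsilon_0>0$, depending on $A,x,h,N,\kappa$, with the following property. If*

$$\|B\|_F\le\kappa,\qquad\|B\|_0\le\|A\|_0,\qquad \varepsilon:=\max_{0\le t\le N}\|e^{thB}x'-e^{thA}x\|\le\varepsilon_0,$$

*then $\operatorname{supp}B=G$ and $\|B-A\|_F\le c\,\varepsilon$.*

*Proof.* The admissible $B$ form a compact set, so uniqueness forces $(B,x')\to(A,x)$ as $\varepsilon\to0$. Near $A$ the support of $B$ contains $G$, and hence equals it. The estimate follows because $f_N$ is an immersion at $(A,x)$ for a.e. $A$. $\square$

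## V. NETWORKS WITH HUBS

It remains to bound $\nu(G)$. For a star, Lemma 2 leaves the whole range between about $3$ and $n$.

**Definition 4.** Let $K,\rho\ge1$ be integers. A network is *$(K,\rho)$-sparse* if

- its nodes can be ordered so that each is adjacent, in either direction, to at most $\rho$ earlier nodes; and
- $\operatorname{indeg}(v)\le K\max\{\operatorname{outdeg}(v),\rho\}$ for every node $v$.

The first condition says that the underlying graph has *degeneracy* at most $\rho$. The degeneracy lies between one half of the largest average degree of a subgraph and that largest average degree. For undirected networks the second condition holds with $K=1$. There is no bound on the maximal degree.

**Theorem 11.** *Every $(K,\rho)$-sparse network satisfies*

$$\nu(G)\le18K\rho+5 .$$

*Consequently, for every $h>0$, every $x$ without zero entries and a.e. $A\in\mathscr S_G$, each solution of (3) with at least $18K\rho+7$ snapshots has support $G$. If $G$ has no saturated component, the only solution is $A$.*

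The second part follows from the first and Theorem 7. For the first part we need just one point at which the derivative is injective. We construct it by letting some out-neighbors of each hub act as low-pass filters with different cutoffs. Throughout this section,

$$\tau=4K\rho,\qquad M=9K\rho+3,\qquad N=2M-1=18K\rho+5.$$

### A. Assigning filters to hubs

**Lemma 12.** *In a $(K,\rho)$-sparse network there are integers $q_v\ge0$ and a rooted spanning forest, whose arcs from parent to child are arcs of $G$, such that*

1. *node $v$ has exactly $2q_v$ children;*
2. *$|J_v|\le\tau q_v+5K\rho$;*
3. *$|J_v\cap J_b|\le5K\rho+1$ for every child $b$ of $v$.*

The proof is in the Appendix. Write $b^-$ for the parent of $b$. Partition the nodes into classes $V_0,V_1$ so that every $v$ has $q_v$ children in each class. This is possible because the sets of children are disjoint.

### B. Reduction to an algebraic system

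For parameters $\lambda,\mu,w\in\mathbb R^n$, consider the following linear equations in two $n\times n$ matrices $U$ and $W$:

$$(\lambda_j-\lambda_i)U_{ij}=w_iU_{i^-j},\qquad i\ne j, \tag{6}$$

$$(\lambda_j-\lambda_i)W_{ij}+U_{ij}=w_iW_{i^-j},\qquad j\notin J_i, \tag{7}$$

$$\sum_{j}(W_{ij}+thU_{ij})\mu_j^t=0,\qquad 1\le i\le n,\ \ 0\le t\le N. \tag{8}$$

The right-hand sides of (6) and (7) are zero when $i$ is a root.

Call a homogeneous linear system *injective* if it has only the zero solution. We use two facts about such systems. First, if the coefficients are polynomial in some parameters, injectivity at one value implies injectivity outside the zero set of a nonzero polynomial. Second, if a family of systems converges to an injective system after rescaling unknowns and equations, then its members are eventually injective.

**Lemma 13.** *If (6)–(8) is injective for some $(\lambda,\mu,w)$, then $\nu(G)\le N$.*

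*Proof.* Some maximal minor $\Delta(\lambda,\mu,w)$ is a nonzero polynomial. The functions $\lambda^\alpha e^{h\beta\cdot\lambda}$, for multi-indices $\alpha,\beta$, are linearly independent. So $\Delta$ remains nonzero after substituting $\mu_j=e^{h\lambda_j}$. Fix real $\lambda,w$, with distinct $\lambda_j$, at which the substituted minor does not vanish.

Let $\Lambda=\operatorname{diag}(\lambda)$ and $A_\eta=\Lambda+\eta\sum_bw_be_be_{b^-}^T\in\mathscr S_G$, where the sum is over non-roots. Let $\mathbf 1$ be the all-ones vector. For $E\in\mathscr S_G$ consider

$$\dot\zeta=A_1\zeta+Ee^{sA_\eta}\mathbf 1,\qquad\zeta(0)=0. \tag{9}$$

First take $\eta=0$. The matrix $A_1$ has the distinct eigenvalues $\lambda_j$, so

$$\zeta(s)=\sum_j(W_{\cdot j}+sU_{\cdot j})e^{\lambda_js}$$

for some $U,W$. Comparing coefficients in (9) gives

$$(\lambda_jI-A_1)U_{\cdot j}=0,\qquad(\lambda_jI-A_1)W_{\cdot j}+U_{\cdot j}=E_{\cdot j}.$$

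These imply (6) and (7). If $\zeta(th)=0$ for $0\le t\le N$, then (8) holds too, so $U=W=0$ and $E=0$. Thus $E\mapsto(\zeta(th))_{t\le N}$ is injective for $\eta=0$, and hence for small $\eta\ne0$.

For such $\eta$ put $D=\operatorname{diag}(\eta^{\operatorname{depth}(i)})$, so that $A_\eta=DA_1D^{-1}$. Then $\xi=D\zeta$ solves (1) at $(A_\eta,\mathbf 1)$ in the direction $DE$. Since $E\mapsto DE$ is a bijection of $\mathscr S_G$, the derivative at $(A_\eta,\mathbf 1)$ is injective. $\square$

Each $\lambda_b$ plays two roles: it is the rate of a mode and the cutoff of a filter. The partition into two classes separates these roles. For $c\in\{0,1\}$, let $\Sigma_c$ be the system in the columns $j\in V_c$ of $U$ and $W$ formed by (6), (7) and

$$\sum_{j\in V_c}(W_{ij}+thU_{ij})\,j^t=0,\qquad 1\le i\le n,\ \ cM\le t<(c+1)M. \tag{10}$$

**Lemma 14.** *If each of $\Sigma_0,\Sigma_1$ is injective for some $(\lambda,w)$, not necessarily the same, then (6)–(8) is injective for some $(\lambda,\mu,w)$.*

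*Proof.* The coefficients are polynomial in $(\lambda,w)$, so we can fix one value at which both systems are injective. Put $\mu_j=j$ on $V_0$ and $\mu_j=\Omega j$ on $V_1$. Write the columns of $U,W$ in $V_1$ as $\Omega^{-M+1/2}$ times new unknowns. This leaves (6) and (7) unchanged.

For $t<M$, the $V_1$-terms of (8) tend to zero as $\Omega\to\infty$. For $t\ge M$, divide (8) by $\Omega^{t-M+1/2}$; then the $V_0$-terms tend to zero. The limit is the direct sum of $\Sigma_0$ and $\Sigma_1$. $\square$

### C. Choosing the cutoffs

**Lemma 15.** *For each $c\in\{0,1\}$, the system $\Sigma_c$ is injective for some $(\lambda,w)$.*

*Proof.* Set $w_b=0$ for $b\in V_c$ and delete the forest arcs entering these nodes. In the remaining forest, all nodes of $V_c$ are roots and each $v$ has $q_v$ children. For the rest of the proof, roots and children refer to this forest.

*Step 1: cutoffs.* We define sets $T_b\subseteq V_c$ with $|T_b|\le\tau$ and integers $k_b$, working downward from the roots. For a root put $T_b=\emptyset$ and $k_b=0$. Once $T_v$ is known, form the *pool* $(J_v\cap V_c)\cup T_v$ and visit the children of $v$ in a fixed order.

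When child $b$ is visited, let $Q$ be the current pool. Let $T_b$ consist of the $\tau$ smallest elements of $Q\setminus J_b$, or of all its elements if there are fewer. Put $k_b=\max T_b$, or $k_b=0$ if $T_b$ is empty. Then

$$T_b=\{j\in Q\setminus J_b:\ j\le k_b\}. \tag{11}$$

Remove $T_b$ from the pool and continue. Let $Q_v$ be the pool left after all children have been visited.

If every child takes $\tau$ elements, part 2) of Lemma 12 gives $|Q_v|\le|J_v|+\tau-\tau q_v\le9K\rho$. If some child $b$ takes fewer, then $Q_v\subseteq J_b$, and part 3) gives $|Q_v|\le|J_v\cap J_b|+\tau\le9K\rho+1$. In both cases

$$|Q_v|\le M-2. \tag{12}$$

*Step 2: the limit.* Put $\lambda_j=\Omega^{2j}$ for $j\in V_c$. For $b\notin V_c$ put $\lambda_b=\Omega^{2k_b+1}$ and $w_b=-\lambda_b$. For $j\in V_c$ and $i\neq j$, we have $|\lambda_j-\lambda_i|\to\infty$ as $\Omega\to\infty$. For a non-root $b$,

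$$\frac{w_b}{\lambda_j-\lambda_b}\longrightarrow\sigma_{bj}:=\begin{cases}1,&j\le k_b,\\0,&j>k_b.\end{cases}$$

Divide (6) and (7) by $\lambda_j-\lambda_i$, noting that $j\notin J_i$ implies $j\neq i$. The limit system consists of (10) and

$$U_{ij}=\sigma_{ij}U_{i^-j}\ \ (i\ne j),\qquad W_{ij}=\sigma_{ij}W_{i^-j}\ \ (j\notin J_i), \tag{13}$$

with zero right-hand sides at roots. It suffices to show that this system is injective.

*Step 3: elimination.* Take a solution of (10) and (13). Every $j\in V_c$ is a root, so (13) allows $U_{ij}\ne0$ only if $j$ is the root of the tree containing $i$. Each row of $U$ thus has at most one nonzero entry.

We claim that *if row $v$ of $W$ is supported in $(J_v\cap V_c)\cup T_v$, then row $v$ of both $W$ and $U$ vanishes.* The proof is by induction upward from the leaves.

Visit the children of $v$ in the order of Step 1. Suppose that row $v$ of $W$ is supported in the current pool $Q$ when child $b$ is reached, as it is initially. By (11) and (13), row $b$ of $W$ is supported in $(J_b\cap V_c)\cup T_b$. It vanishes by the induction hypothesis. For $j\in T_b$, (13) now gives $W_{vj}=W_{bj}=0$. Hence row $v$ is supported in the next pool $Q\setminus T_b$.

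After the last child, or at once if $v$ is a leaf, row $v$ of $W$ is supported in $Q_v$. By (12), the sequence

$$t\mapsto\sum_{j\in V_c}(W_{vj}+thU_{vj})\,j^t$$

satisfies a linear recurrence of order at most $|Q_v|+2\le M$ with nonzero characteristic roots. By (10) it has $M$ consecutive zeros. It is therefore identically zero, and all its coefficients vanish. This proves the claim.

By (13), the hypothesis of the claim holds at every root. It also holds at every node whose parent has a zero row in $W$. Descending the forest gives $U=W=0$. $\square$

Lemmas 15, 14 and 13 together give $\nu(G)\le N$. This completes the proof of Theorem 11.

### D. Sharpness

*Remark* 2. The order $K\rho$ is optimal. The network consisting of one sink and its $K\rho$ in-neighbors is $(K,\rho)$-sparse. The $K\rho+1$ entries in the row of the sink influence only $N$ measured numbers, so $\nu(G)\ge K\rho+1$. For an undirected network with average degree $\bar d$ and degeneracy $\rho\geq1$, Lemma 2 and Theorem 11 give

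$$\bar d+1\le\nu(G)\le18\rho+5 .$$

These bounds agree up to a constant factor whenever no subgraph is much denser than the whole network.

The condition on in-degrees cannot be replaced by strong connectivity.

**Proposition 16.** *For each $n\ge4$ there is a strongly connected network of degeneracy at most $3$, with $|G|<4n$, such that $\nu(G)\ge n-1$.*

*Proof.* Let rows 1 and 2 be full, and add the diagonal and the path $2\to3\to\dots\to n$. The only out-neighbor of node 1 is node 2. If $N\le n-2$, there is a vector $z\ne0$ orthogonal to all snapshots. For small $\varepsilon$ put $R=I+\varepsilon e_1z^T$ and $B=RAR^{-1}$.

Since $R$ fixes all snapshots, $B$ is feasible. It differs from $A$ only in rows 1 and 2, so $B\in\mathscr S_G$. Its derivative at $\varepsilon=0$ is $e_1z^TA-Ae_1z^T$, whose second row $-A_{21}z^T$ is generically nonzero. Hence $r_N<|G|+n$. $\square$

In particular, the parameter count of [1, Prop. 9 and Rem. 2], stated there for an unstructured base matrix, does not carry over to a base matrix with the sparsity pattern of the network.

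## VI. CONCLUSIONS

For exact full-state data and generic weights, including the diagonal, a sparse undirected network can be recovered from a record whose length is linear in its degeneracy, at any sampling period. The same holds for directed networks whose in-degrees are controlled by their out-degrees. For every network, not knowing the graph costs at most one extra snapshot, and aliasing among the sparsest solutions survives only in saturated components.

Three questions remain open: a combinatorial description of $\nu(G)$ for all directed networks, quantitative bounds on the constants in Corollary 10, and an efficient method for solving (3) with so few samples.

## APPENDIX: PROOF OF LEMMAS

### A. Proof of Lemma 1

The set $\{(u,u'):f(u)=f'(u')\}$ is real analytic, and hence a countable union of analytic submanifolds [12]. By Sard's theorem, a.e. $u$ is a regular value of the projection $(u,u')\mapsto u$ on each of them. For such $u$ and any $u'$ above it, every vector $\delta u$ lifts to a vector $(\delta u,\delta u')$ tangent to a submanifold through $(u,u')$. Differentiating $f=f'$ along it gives $Df(u)\,\delta u=Df'(u')\,\delta u'$. $\square$

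### B. Proof of Lemma 6

For a.e. $A$, the eigenvalues of $e^{hA}$ are distinct, because the discriminant is analytic and is nonzero at suitable diagonal matrices. A matrix $B$ with $e^{hB}=e^{hA}$ commutes with $e^{hA}$. It therefore has the classical form

$$B=A+\frac{2\pi\mathrm i}{h}Z,\qquad Z=\sum_ak_a\Pi_a(A),\qquad k\in\mathbb Z^n,$$

where the $\Pi_a$ are the spectral projectors of $A$.

Let $\mathcal D$ be the set of complex matrices supported in $G$ with distinct eigenvalues. It is connected, being the complement of a proper complex algebraic set. Cover its real points by countably many balls in $\mathcal D$ with real centers, on which the $\Pi_a$ are holomorphic. For each ball and each $k$, an entry of $B$ vanishes either identically or on a null set of real points. Discard these null sets.

If now $B_{uv}=0$, then $A_{uv}+(2\pi\mathrm i/h)Z_{uv}$ vanishes on a ball. Multiplying $A$ by a scalar near 1 does not change $Z$, so $A_{uv}$ and $Z_{uv}$ both vanish identically. In particular $(u,v)\notin G$. This proves the first assertion.

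Suppose next that $\operatorname{supp}B=G$. Then $Z_{uv}\equiv0$ for all $(u,v)\notin G$. Each eigenvalue belongs to the diagonal block of one strongly connected component. Continue the identities $Z_{uv}\equiv0$ along a path in $\mathcal D$ to a diagonal matrix. The eigenvalues of the block of $S$ become the diagonal entries indexed by $S$, and we label the $k_a$ by nodes accordingly.

Near this point write the matrix as $\operatorname{diag}(\lambda)+X$, with $X$ off-diagonal, and expand the resolvent in powers of $X$. Consider a walk from $v$ to $u$ that visits each node $a$ exactly $m_a$ times. The coefficient of its monomial in $Z_{uv}$ is a positive integer times

$$\sum_ak_aR_a,\qquad R_a=\operatorname*{Res}_{z=\lambda_a}\prod_b(z-\lambda_b)^{-m_b}.$$

For $(u,v)\notin G$ this rational function of $\lambda$ vanishes identically. Take two visited nodes $a\ne b$ and let $\lambda_a\to\lambda_b$. The sum $R_a+R_b$ and all other residues stay bounded, whereas $R_a$ has a pole of order $m_a+m_b-1$. Hence $k_a=k_b$.

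If $|S|\ge2$ and $S$ is not saturated, there are $(u,v)\notin G$ and a walk from $v$ to $u$ visiting all of $S$. So $k$ is constant on the eigenvalues of every block, trivially so when $|S|=1$. Since $B$ is real, conjugate eigenvalues of $A$ carry opposite integers. The spectrum of each block is closed under conjugation, so $k=0$ and $B=A$. $\square$

### C. Proof of Lemma 12

Use the ordering in Definition 4. Let $O_v$ be the set of later out-neighbors of $v$, and put $q_v=\lfloor|O_v|/(4\rho)\rfloor$. Then

$$\max\{\operatorname{outdeg}(v),\rho\}\le|O_v|+\rho\le4\rho q_v+5\rho-1 .$$

This gives $|J_v|=\operatorname{indeg}(v)+1\le\tau q_v+5K\rho$, which is 2).

Suppose $q_v\ge1$. Then $|O_v|\ge4\rho$, so $\operatorname{indeg}(v)\le\frac54K|O_v|$. Count the arcs $j\to b$ with $j\to v$ and $b\in O_v$, charging each to its later endpoint. There are at most

$$\rho\,(\operatorname{indeg}(v)+|O_v|)\le\tfrac94K\rho\,|O_v|$$

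of them. Let $O_v'$ be the set of $b\in O_v$ that share fewer than $5K\rho$ in-neighbors with $v$. The count shows that $|O'_v|\ge|O_v|/2\ge2\rho q_v$. Allowing for the two indices $b$ and $v$, every $b\in O'_v$ satisfies $|J_v\cap J_b|\le5K\rho+1$.

Each node lies in at most $\rho$ of the sets $O'_v$. The union of any collection of these sets therefore has at least $\sum2q_v$ elements, the sum running over the collection. By Hall's theorem there are pairwise disjoint subsets of the $O'_v$ of sizes $2q_v$. Declare them to be the sets of children. Every node has at most one parent, and parents precede their children, so this is a forest satisfying 1)–3). $\square$
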